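# Tight Bounds on the Cost of Large Coefficients in Instantiation for Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of quantifier instantiation in linear integer arithmetic depends on the largest coefficient $\Delta$, in fixed dimension. With one quantifier alternation, $n$ universal variables, $m$ atoms, and the rounded linear terms of Reynolds, King and Kuncak, the optimal worst-case number of instances is $\Theta(m^n\Delta^{n-1})$. If terms may nest and share divisions and conditionals, then for fixed $n\ge2$ and $m\ge5n$, deciding a formula with one instance takes $\Theta(\log\log\Delta)$ such operations in the worst case. For more alternations and a fixed number of atoms, we study terms over the outer constants that instantiate the first universal block. With two alternations, polylogarithmically many instances of $O(1)$ operations suffice, but a single instance can need $\Omega(\log\Delta)$ operations. With three, $N$ instances of $s$ operations can require $N2^s\ge\Delta^{\Omega(1)}$. All lower bounds are unconditional.

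## 1 Introduction

Large coefficients are a persistent obstacle for solvers of quantified integer arithmetic. Procedures descended from Cooper's algorithm [7] split on residues, so their cost grows with the magnitude of the coefficients rather than with their length.

Reynolds, King and Kuncak [17] decide formulas with one quantifier alternation by adding instances one at a time. A *selection function* chooses each instance from a model. Their framework admits any selection function, and their open problems include coping with large coefficients and with further alternations. We ask what the best possible selection function could achieve.

- How many instances are needed if we keep their terms?
- How much can be saved by richer terms?
- Do these savings survive further alternations?

**Related Work.** Haase et al. [11] and Chistikov et al. [5] eliminate a block of integer quantifiers in singly exponential time. The witnesses of [11] are affine, and enumerating the offsets allowed by their bound gives $\Delta^{O(n^2)}$ candidates. In fixed dimension, Kannan [13] and Eisenbrand and Shmonin [8, Theorem 4.1] obtain $(m\log\Delta)^{O(1)}$ candidates by rounding in suitable lattice bases. Akshay et al. [1] synthesize Skolem functions as circuits with divisions and tests. Their exponential lower bound uses formulas of growing length, whereas we fix the number of variables and, for circuits, the number of atoms.

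Nguyen and Pak [16] prove that sentences with three quantifier blocks are NP-hard even for fixed numbers of variables and atoms. They also prove an exponential lower bound for polyhedral partitions of the parameter space. Our bounds concern terms, with no restriction on the region where each term succeeds.

Several of our tools have known sources. Product bounds on slacks go back to Gomory [10] (see also [2]), and grouping slacks by powers of two appears in [6]. Units of totally real fields were used to construct integer hulls with many vertices in [3]. The parity argument for midpoints is used for mixed-integer representability in [15]. We also use Lenstra's algorithm [14], packing techniques familiar from word algorithms [9], and ideas for defining continued fraction convergents [16] and digits [12] by linear formulas.

**Contributions.** In Section 3 we give a selection function with the terms of [17] that uses $O(m^n\Delta^{n-1})$ instances for fixed $n$, and we prove a matching lower bound. The original function has runs of length $\Delta^{n^2/4}$.

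Sections 4 and 5 allow arbitrary nesting of divisions and conditionals, which we call *steps*. For fixed, sufficiently large numbers of variables and atoms, the worst cases are as follows.

| Alternations | Instances, with $O(1)$ steps each | Steps, with one instance |
|---|---|---|
| 1 | $(\log\Delta)^{\Theta(1)}$ | $\Theta(\log\log\Delta)$ |
| 2 | $(\log\Delta)^{\Theta(1)}$ | $\Theta(\log\Delta)$ |
| 3 or more | $\Delta^{\Theta(1)}$ | $\Theta(\log\Delta)$ |

The upper bound in the first entry is known [8, 13]. The $O(\log\log\Delta)$ bound uses numerals of $(\log\Delta)^{O(1)}$ bits, and the $O(\log\Delta)$ bounds use numerals of $\Delta^{O(1)}$ bits. The lower bounds allow arbitrary numerals. The last two rows concern terms over the outer constants, and do not cover terms containing Skolem constants of inner quantifiers.

### 1.1 Preliminaries

Variables range over $\mathbb Z$. A *formula with $k$ alternations* has the form
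$$\exists a\,\forall x\,\neg\psi[a,x],\qquad \psi=\forall y_2\,\exists y_3\cdots\chi,$$
where $\psi$ has $k-1$ quantifier blocks and $x$ has length $n$. The matrix $\chi$ is a Boolean combination of at most $m$ atoms $c\cdot(x,y)\le b(a)$. The entries of $c$ are integers of absolute value at most $\Delta$, where $\Delta\ge4$. The integer affine functions $b$ and the length of $a$ are unrestricted. A *witness at $a$* is an $x$ satisfying $\psi[a,x]$.

A tuple of terms is *rounded* if each coordinate is the floor of a rational affine function of $a$. The tuples selected in [17] are of this kind.

An *$s$-step program* is a straight-line program with input $a$. It may form integer affine combinations freely, and it performs at most $s$ steps of the forms
$$u\ \mathsf{div}\ c\quad(c\text{ a positive numeral}),\qquad \mathsf{ite}(u\ge0,\ v,\ w).$$
Its output is a tuple of terms with shared subterms. Each step can be expressed in a ground formula using $O(1)$ fresh constants.

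Floors, absolute values and inequalities apply to vectors coordinatewise, and $\|\cdot\|$ is the maximum norm. Hidden constants depend only on $n$ in Section 3. Elsewhere they may also depend on $m$ and on the number of inner variables.

## 2 Witness Sets for Quantified Formulas

### 2.1 The Instantiation Procedure and Its Cost

For $k=1$, the procedure of [17] maintains a set $\Gamma$ of instances $\neg\psi[a,t]$. It stops when $\Gamma$ or $\Gamma'=\Gamma\cup\{\psi[a,e]\}$ is unsatisfiable, where $e$ is fresh. Otherwise the selection function receives a model $\mathcal I$ of $\Gamma'$ and returns the next tuple $t$. The function is *model-preserving* if $\psi[a,t]$ always holds in $\mathcal I$. Such a function never repeats a tuple, since $\mathcal I$ satisfies $\Gamma$.

**Definition 1.** A finite set $T$ of tuples is a *witness set* if, for every $a$ that has a witness, some $t(a)$ with $t\in T$ is a witness.

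**Lemma 1.** *For $k=1$, the least number of instances achievable by a selection function with values in a given class of tuples is the least size of a witness set in that class.*

*Proof.* The procedure stops exactly when $\Gamma'$ is unsatisfiable, which says that the selected tuples form a witness set. Conversely, given a witness set, return a member that is a witness at $a^{\mathcal I}$. This function is model-preserving. ∎

Thus our lower bounds for $k=1$ hold for every selection function and every sequence of models. For any $k$, a witness set with one member is a Skolem function for $\psi$, so the bounds also apply to synthesis. We call that member a *witness program*.

### 2.2 Three Tools

**Lemma 2.** *Let $t$ be an $s$-step program on $\mathbb Z^d$. There is a coloring of $\mathbb Z^d$ with at most $2^{d+s}$ colors such that points $p,p'$ of equal color have an integral midpoint and satisfy*
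$$t(p)+t(p')=2\,t\big((p+p')/2\big).$$

*Proof.* Color an input by the parities of its coordinates, the parities of all quotients, and the outcomes of all tests. We show by induction that every value computed at the midpoint is the average of the values at $p$ and $p'$. This is clear for affine combinations. A test with the same outcome at both points has that outcome at the midpoint. For a division, averaging $0\le u-cq<c$ and $0\le u'-cq'<c$ shows that the integer $(q+q')/2$ is the quotient at the midpoint. ∎

Given a witness set of $N$ such programs, assign to each input that has a witness a program that succeeds on it. A *class* consists of the inputs with the same program and the same color. There are at most $N2^{d+s}$ classes.

**Lemma 3.** *Let $z_0,\dots,z_{2^P-1}$ be integer affine functions of values already computed, all taking values in $[0,W)$ for an integer $W$. Given the $P$ bits of $j$, one can compute $z_j$ in $2P$ steps.*

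*Proof.* Form the affine combination $Z=\sum_i z_iW^i$. For $i=P-1,\dots,0$, compute $h=Z\ \mathsf{div}\ W^{2^i}$. Replace $Z$ by $h$ if bit $i$ of $j$ is set, and by $Z-W^{2^i}h$ otherwise. ∎

Let $\mathcal O$ be a fixed ring of algebraic integers of rank $n$ in a totally real field of degree $n$. A basis $\omega_1,\dots,\omega_n$ identifies $\mathcal O$ with $\mathbb Z^n$. Write $y^{(1)},\dots,y^{(n)}$ for the real embeddings of $y$.

**Lemma 4.** *For $R\ge1$ there are $Q=\Theta(R^n)$ and an integer matrix $G$, with entries $O(Q)$ and $|\det G|=\Theta(Q^n)$, such that*
$$\tfrac12\le \frac{(Gy)_i}{Qy^{(i)}}\le2\qquad\text{for all }i\text{ and all }y\in\mathcal O\text{ with }0<\|y\|\le R.$$

*Proof.* Round the entries of the nonsingular matrix $(Q\omega_j^{(i)})$. The embeddings of $y$ are $O(R)$ and their product is a nonzero integer, so $|y^{(i)}|=\Omega(R^{1-n})$. The error $|(Gy)_i-Qy^{(i)}|$ is at most $nR$. Take $Q$ to be a sufficiently large multiple of $R^n$. ∎

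## 3 Instantiation with Rounded Terms

Let $k=1$. Figure 1 gives a selection function $\mathcal S$ that treats all universal variables at once. We write a negated atom as $-c\cdot x\le-b(a)-1$.

> 1. Let $Ax\le b(a)$ consist of the literals true in $\mathcal I$, with $x$ read as $e$, over the atoms of $\psi$ and the atoms $x_1\le0,\dots,x_n\le0$.
> 2. Find an integer solution $x^*$ of $Ax\le b(a^{\mathcal I})$ whose slack vector $g=b(a^{\mathcal I})-Ax^*$ is lexicographically least. Put $r_i=g_i+1$.
> 3. Choose $n$ rows $B$ of $A$ maximizing $|\det B|/\prod_{j\in B}r_j$.
> 4. Return $\lfloor B^{-1}b_B(a)\rfloor+o$, where $o=x^*-\lfloor B^{-1}b_B(a^{\mathcal I})\rfloor$.

**Fig. 1.** The selection function $\mathcal S$.

The added atoms give $A$ rank $n$, so $B$ is nonsingular. The returned tuple is rounded and has value $x^*$ in $\mathcal I$. Hence $\mathcal S$ is model-preserving. For fixed $n$ it runs in polynomial time, because the slacks can be minimized in turn by Lenstra's algorithm. Number the rows of $B$ by $1,\dots,n$ and put $D=|\det B|$.

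**Lemma 5.** $r_1\cdots r_n\le n^nD$.

*Proof.* No nonzero integer vector $z$ satisfies $|A_iz|<r_i$ for all rows $i$. Otherwise $x^*+z$ and $x^*-z$ would both be solutions, and one would have a lexicographically smaller slack vector.

By Cramer's rule and the choice of $B$, each $A_i/r_i$ is a linear combination of the $B_j/r_j$ with coefficients in $[-1,1]$. Therefore the body $\{z:|B_jz|<r_j/n\text{ for all }j\}$ contains no nonzero integer vector. Its volume is $(2/n)^nr_1\cdots r_n/D$, which is at most $2^n$ by Minkowski's theorem. ∎

**Lemma 6.** *$\mathcal S$ has $O(m^n\Delta^{n-1})$ possible return values.*

*Proof.* There are $O(m^n)$ choices of the literals forming $B$. Fix one and count the offsets $o$.

Let $P$ be the largest power of two not exceeding $(2n)^nD$. Round each $r_j$ up to a power of two, and then enlarge one of them if necessary. By Lemma 5, this gives powers of two $R_j\ge r_j$ with $\prod_jR_j=P$. There are $O(\log^{n-1}\Delta)$ such vectors $R$, and each is determined by any $n-1$ of its entries.

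Let $v_j$ be the columns of $B^{-1}$. Since $x^*=B^{-1}(b_B-g_B)$, we have $o\in[0,1)^n-\sum_jg_jv_j$. For a given $R$, the disjoint cubes $o+[0,1)^n$ therefore lie in the zonotope generated by the vectors $-R_jv_j$ and twice the unit vectors. Its volume is the sum of the absolute determinants of all choices of $n$ generators.

Consider a choice that uses $-R_jv_j$ exactly for $j\in J$. By Jacobi's identity, a minor of $B^{-1}$ of order $|J|$ is, up to sign, a minor of $B$ of order $n-|J|$ divided by $D$. As $P=O(D)$, the determinant is
$$O\Big(\Delta^{n-|J|}\Big/\prod_{j\notin J}R_j\Big).$$
Now sum over $R$. For $|J|=1$ we get a product of geometric series, with total $O(\Delta^{n-1})$. For $|J|\ge2$ the total is $O(\Delta^{n-2}\log^{n-1}\Delta)$. For $J=\emptyset$ the determinant is exactly $2^n$, and the total is $O(\log^{n-1}\Delta)$. ∎

**Lemma 7.** *For $m\ge4n$ there is an unsatisfiable formula whose witness sets of rounded tuples have size at least $\lfloor m/4n\rfloor^n\Delta^{n-1}$.*

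*Proof.* Put $h=\lfloor m/4n\rfloor$. For $i<n$ let $L_i(x)=x_{i+1}-\Delta x_i$ and $w_i=1$. Let $L_n(x)=x_n$ and $w_n=\Delta^{n-1}$. With outer constants $\sigma_i$ and $a_{ij}$, take
$$\psi=\bigwedge_{i\le n,\ j\le h}\big(\sigma_i=j\ \Rightarrow\ 0\le a_{ij}-L_i(x)<w_i\big).$$
Let $\sigma\in\{1,\dots,h\}^n$ and write $a_\sigma=(a_{i\sigma_i})_i$. The first $n-1$ conditions determine $x$ from $x_1$, and give $x_n=\Delta^{n-1}x_1+\sum_{i<n}\Delta^{n-1-i}a_{i\sigma_i}$. So there is exactly one witness. It has the form $L^{-1}(a_\sigma-(0,\dots,0,\rho))$, and each $\rho\in\{0,\dots,w_n-1\}$ occurs on a set of vectors $(a_{ij})$ of positive density. Other values of $\sigma$ only remove conditions, so a witness always exists.

A rounded tuple differs by a bounded amount from an affine function. Unless the linear part of that function in $(a_{ij})$ is $L^{-1}a_\sigma$, the tuple succeeds for $\sigma$ only within a slab, which has density zero. These linear parts are distinct for distinct $\sigma$. If the linear part is correct, the last coordinate of the tuple at $\sigma$ is $a_{n\sigma_n}$ plus a constant, which is correct for only one $\rho$. Each pair $(\sigma,\rho)$ therefore needs its own tuple. ∎

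**Theorem 1.** *For one alternation, fixed $n$ and $m\ge4n$, the optimal worst-case number of instances with rounded tuples is $\Theta(m^n\Delta^{n-1})$. The polynomial-time selection function $\mathcal S$ attains it.*

*Proof.* By Lemmas 1, 6 and 7, since $\mathcal S$ is model-preserving. ∎

*Example 1.* To compare with the integer selection function of [17], let $n=2h$ and let $\psi$ be the conjunction of
$$\Delta x_i=x_{i+1}\ \ (i<h),\qquad \Delta x_h=a+\textstyle\sum_jy_j,\qquad 0\le y_j\le u_j\ \ (j\le h),$$
with outer constants $a,u$. Process $x_1,\dots,x_h,y_1,\dots,y_h$ in order, using lower bounds. The modulus $\theta$ of that function reaches $\Delta^h$, so it selects the numeral $y_j^{\mathcal I}$ for $y_j$ whenever $y_j^{\mathcal I}<\Delta^h$.

Let the ground solver return $x=0$, $a=-\sum_jy_j$ and $u=y$, with $y$ running through $[0,\Delta^h)^h$ in order of nonincreasing sum. Every earlier tuple violates some bound $y_j\le u_j$, so each of these is a model of $\Gamma'$. The run has at least $\Delta^{n^2/4}$ iterations. ∎

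*Example 2.* For fixed $\sigma$ in Lemma 7, one division computes $x_1$, and the other coordinates are affine in that quotient. Sharing a quotient between coordinates thus avoids the factor $\Delta^{n-1}$. This motivates the next section. ∎

## 4 Instantiation with Divisions and Conditionals

We keep $k=1$ and now fix both $n$ and $m$.

### 4.1 A Single Instance

A *word* is an integer of absolute value $\Delta^{O(1)}$. A *word program* is a straight-line program of $O(1)$ instructions, whose inputs are words and include the constant 1. It may use sums, conditionals, and two further instructions:

- the *length* $\lfloor\log_2(2|u|+1)\rfloor$, which is the number of bits of $|u|$;
- the *scaling* $\lfloor pu/q\rfloor$, where the words $p$ and $q>0$ are read from a table indexed by the results of all earlier length instructions.

All values in a word program are words.

**Lemma 8.** *A word program can be simulated in $O(\log\log\Delta)$ steps, with numerals of $(\log\Delta)^{O(1)}$ bits.*

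*Proof.* Let the word $H$ bound all values and table entries. For a length, take the least $P$ with $2H+1<2^{2^P}$, and put $v=2|u|+1$. For $i=P-1,\dots,0$, test whether $v\ge2^{2^i}$, and if so divide $v$ by $2^{2^i}$. The outcomes are the bits of the length.

For a scaling, the bits of the earlier lengths form an index $j$ of $O(\log\log\Delta)$ bits. Let $c_j=p/q$ be its table entry, or 0 for an unused index. Put $E=2H^2+1$ and $\gamma_j=\lceil Ec_j\rceil$. Then
$$0\le\gamma_ju+H-Ec_ju\le2H<E/q,$$
so $\lfloor c_ju\rfloor=(\gamma_ju+H)\ \mathsf{div}\ E$. Choose a word $F$ exceeding every possible $|\gamma_ju|$. Lemma 3, with $z_j=\gamma_ju+F$ and $W=2F$, computes $\gamma_ju$ within the stated bounds. ∎

We next show that Lenstra's algorithm becomes a word program when its lattice computations are tabulated. We use Mahler's transference theorem [4, Chapter VIII]: the successive minima of a symmetric convex body $E\subset\mathbb R^d$ and its polar satisfy $\lambda_d(E)\lambda_1(E^\circ)\le\tau_d$, where $\tau_d$ depends only on $d$.

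**Lemma 9.** *Let $A$ be an $r\times d$ matrix of words, with $r,d$ fixed, such that $Az\le0$ implies $z=0$. The matrix may depend on earlier lengths. There is a word program that, given $b$, outputs an integer point of $K=\{z:Az\le b\}$ whenever one exists.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. We may assume $K\ne\emptyset$, since otherwise any output is acceptable.

Let $q$ be the product of the absolute values of the nonzero $d\times d$ minors of $A$, and let $M=\binom rd$. For each set of $d$ rows, compute $q$ times its basic solution and test feasibility. Replace each singular or infeasible choice by the first feasible one. This gives $M$ points of $K$, including all vertices. Let $c$ be their average, stored as the integer vector $Mqc$, and let $g=b-Ac$.

On $K$, the slack of row $i$ lies in $[0,Mg_i]$. The length of the integer $Mqg_i$ determines a number $\hat g_i$ with $g_i/2\le\hat g_i\le g_i$. Hence the polytope $E=\{z:|Az|\le\hat g\}$ depends only on lengths, and
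$$c+E\subseteq K\subseteq c+2ME.$$
We claim that one of the following exists:

1. a primitive vector $u$ of words with $|u\cdot z|\le d\tau_d$ on $E$;
2. a nonsingular matrix $W$ of words whose columns lie in $E/d$.

If $\hat g_i=0$ for a nonzero row, divide that row by its gcd to obtain $u$. Otherwise $E$ lies between balls of radii $\Delta^{-O(1)}$ and $\Delta^{O(1)}$. Then $\lambda_1(E^\circ)\le d\tau_d$ gives $u$, and the opposite inequality gives $W$ by transference. The two radii show that the entries are words.

In the second case, $W\lfloor W^{-1}c\rfloor$ is an integer point of $c+E$.

In the first case, $d-1$ extended gcd operations give a unimodular matrix $V$ of words with $uV=(1,0,\dots,0)$. Every integer point of $K$ has the form $V(t,z')$ with $t=\lfloor u\cdot c\rfloor+j$ and $|j|\le2Md\tau_d+1$. For each $j$, the conditions on $z'$ form a system in $d-1$ variables to which the induction hypothesis applies.

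Store $u,V,W$ in tables, using a unit vector and identity matrices where a case does not apply. The program computes the $O(1)$ candidates of both cases and outputs the first that lies in $K$. ∎

**Lemma 10.** *A witness, when one exists, can be computed from the $m$ values $b(a)$ by $O(1)$ word programs and $O(1)$ further steps whose numerals are words.*

*Proof.* Enumerate the $O(1)$ systems $Ax\le b(a)$ and nonsingular row sets $B$ that can occur in Figure 1. If a witness exists, Lemma 5 shows that one of these systems has a solution $x_B+z$, where $x_B=\lfloor B^{-1}b_B(a)\rfloor$ and $\|z\|\le H$ for a fixed word $H$.

Compute $x_B$ and consider the system $Az\le b(a)-Ax_B$, $\|z\|\le H$. Clipping its right-hand sides to absolute value at most $n\Delta H+1$ preserves its solutions and makes them words. Apply Lemma 9, and output the first candidate $x_B+z$ that satisfies $\psi$. ∎

### 4.2 A Lower Bound for All Programs

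**Lemma 11.** *For $n\ge2$ and large $\Delta$, there is an unsatisfiable formula with $5n$ atoms such that every witness set of $N$ programs with $s$ steps satisfies $N2^s=\Omega(\log^{n-1}\Delta)$.*

*Proof.* Let $\mathcal O$ be the ring of integers of a totally real field of degree $n$. Choose $\kappa\ge1$ with $\|y\omega_j\|\le\kappa\|y\|$ for all $y,j$, and an integer $C\ge4\max_i\sum_j|\omega_j^{(i)}|$. Apply Lemma 4 with radius $\kappa R$, where the integer $R=\Delta^{\Omega(1)}$ is chosen so that the entries of $G$ are bounded by $\Delta$. With outer constants $y,l\in\mathbb Z^n$, take
$$\psi=\big(\|y\|\le R\ \wedge\ Gy>0\big)\ \Rightarrow\ |Gx-l|\le C\,Gy.$$

Suppose the premise holds. The vectors $y\omega_j$ are linearly independent, and Lemma 4 gives $|(G(y\omega_j))_i|\le4|\omega_j^{(i)}|(Gy)_i$. Express $G^{-1}l$ in these vectors and round its coefficients down. The result is a witness. So the formula is unsatisfiable.

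Let $U$ be the set of totally positive units $y$ with $\|y\|\le R$. By Dirichlet's unit theorem, the map $\operatorname{Log}y=(\ln y^{(i)})_i$ identifies the totally positive units with a lattice of rank $n-1$. Thus $|U|=\Omega(\log^{n-1}\Delta)$. Write $\operatorname{dist}(y,y')=\|\operatorname{Log}y-\operatorname{Log}y'\|_1$. Since both units have norm 1,
$$\prod_i\min\big(y^{(i)},y'^{(i)}\big)=\exp(-\operatorname{dist}(y,y')/2).$$

Put $D=|\det G|$ and consider the inputs with $y\in U$ and $l\in[0,D)^n$. Each coset of $G\mathbb Z^n$ has $D^{n-1}$ points in this cube. Fix a class, with program $t$, and let $\delta_y$ be the fraction of $l$ for which $(y,l)$ is in the class.

Take $y,y'\in U$. Among pairs $(y,l),(y',l')$ in the class, the sum $l+l'$ takes at most $(2D)^n$ values. Some value therefore occurs for at least $\delta_y\delta_{y'}D^n/2^n$ pairs. By Lemma 2, $t(y,l)+t(y',l')$ is the same for all these pairs. Hence the errors
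$$\eta=Gt(y,l)-l,\qquad \eta'=Gt(y',l')-l'$$
have a constant sum. They also satisfy $|\eta|\le CGy$ and $|\eta'|\le CGy'$. The number of possible $\eta$ is thus at most
$$\prod_i3C\min\big((Gy)_i,(Gy')_i\big)=O\big(D\exp(-\operatorname{dist}(y,y')/2)\big).$$
Since $\eta$ determines the coset of $l$, and $l$ determines the pair, we obtain
$$\delta_y\delta_{y'}=O\big(\exp(-\operatorname{dist}(y,y')/2)\big).$$

Choose $y'$ maximizing $\delta_{y'}$. Then $\delta_y=O(\exp(-\operatorname{dist}(y,y')/4))$, and summing over the lattice of units gives $\sum_y\delta_y=O(1)$. Over all classes these sums add up to $|U|$. There are at most $N2^{2n+s}$ classes. ∎

**Theorem 2.** *For fixed $n,m$, every formula with one alternation has a witness program with $O(\log\log\Delta)$ steps. Apart from those in $b(a)$, its numerals have $(\log\Delta)^{O(1)}$ bits. For $n\ge2$ and $m\ge5n$, some unsatisfiable formulas require $(n-1)\log_2\log\Delta-O(1)$ steps.*

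*Proof.* By Lemmas 8 and 10, and Lemma 11 with $N=1$. ∎

## 5 Instantiation under Further Alternations

We now allow $k\ge2$. The number of atoms and the number of variables other than $a$ remain fixed.

### 5.1 Upper Bounds

**Lemma 12.** *For $k\le2$ there is a witness set of $(\log\Delta)^{O(1)}$ programs with $O(1)$ steps each.*

*Proof.* In Lemma 10, the vector $\lambda$ of results of length instructions takes $(\log\Delta)^{O(1)}$ values. Replacing those instructions by the entries of a fixed $\lambda$ gives a program with $O(1)$ steps. These programs settle the case $k=1$.

Let $\psi=\forall y\,\chi$. Apply Lemma 10 to $\neg\chi$, with $(a,x)$ as outer constants. We obtain a computation $Y$ such that $\psi[a,x]$ is equivalent to $\chi[a,x,Y(a,x)]$.

For each $\lambda$, introduce a variable for each intermediate value of $Y$, and call these variables $z$. Let $\chi_\lambda[a,x,z]$ state that $z$ follows the instructions, that the lengths are $\lambda$, and that $\chi$ holds at the output. This quantifier-free formula has $O(1)$ atoms, and the coefficients of $x,z$ are words. Moreover, $\psi$ is equivalent to $\bigvee_\lambda\exists z\,\chi_\lambda$. Apply the case $k=1$ to each $\chi_\lambda$, discard the outputs for $z$, and take the union. ∎

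The next bound follows Cooper's argument [7].

**Lemma 13.** *For every fixed $k$ there is a witness set of $\Delta^{O(1)}$ rounded tuples. There is also a witness program with $O(\log\Delta)$ steps whose numerals, apart from those in $b(a)$, have $\Delta^{O(1)}$ bits.*

*Proof.* Given a positive word $H$ and $O(1)$ linear forms with word coefficients, the *type* of a vector consists of its residue modulo $H$ and the values of the forms clipped to $[-H,H]$. Call a set *tame* if membership depends only on some such type. The set defined by $\chi$ is tame when the right-hand sides $b$ are treated as variables. Complements of tame sets are tame.

Consider a tame set of pairs $(v,t)$ with $t\in\mathbb Z$. Let its forms be $f_i=g_i(v)+c_it$, and include the form $t$ among them. For $v$ in the projection, take a pair with least $|t|$. If $|f_i|>(1+|c_i|)H$ whenever $c_i\ne0$, then moving $t$ by $H$ toward zero preserves the type, a contradiction. So
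$$t=(\rho-g_i(v))/c_i$$
for some $i$ with $c_i\ne0$ and some $|\rho|\le(1+|c_i|)H$.

For fixed $(i,\rho)$, the residue of $v$ modulo $c_iH$ determines whether this expression is an integer, and its residue modulo $H$. Also $c_if_j=c_ig_j-c_jg_i+c_j\rho$. Take the forms $c_ig_j-c_jg_i$, and a sufficiently large word divisible by all nonzero $c_iH$. The resulting type of $v$ determines which $(i,\rho)$ succeed. In particular, the projection is tame.

It follows that $\psi$ and its projections to $(b,x_1,\dots,x_j)$ are tame. Composing the displayed expressions for $x_1,\dots,x_n$ and taking floors gives $\Delta^{O(1)}$ rounded tuples.

Alternatively, compute $x_1,\dots,x_n$ in turn. At each stage, extract the $O(\log\Delta)$ bits of the current type by divisions, look up a successful $(i,\rho)$ by Lemma 3, and evaluate the expression. ∎

### 5.2 Lower Bounds

Let $\varepsilon$ be the larger root of $\varepsilon^2=1000\varepsilon-1$, and let $\mathcal O=\mathbb Z[\varepsilon]$. In this subsection a prime denotes conjugation, so $\varepsilon'=1/\varepsilon$. Write $\xi\prec\zeta$ if $\xi<\zeta$ and $\xi'<\zeta'$. For $d\in\{0,1,2\}$ define
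$$D_d(\xi,u,\lambda):\qquad 100|\lambda|\le u\quad\wedge\quad100\,|(\xi-\lambda-du)'|\le u'.$$
We say that $\xi$ *has digit $d$ at position $j$* if $D_d(\xi,\varepsilon^j,\lambda)$ holds for some $\lambda\in\mathcal O$.

**Lemma 14.**

1. *An element $u\succ0$ is a power of $\varepsilon$ if and only if no $z\in\mathcal O$ satisfies $0\prec z\prec u$.*
2. *A sum $\sum_{j<K}d_j\varepsilon^j$ with $d_j\in\{0,1,2\}$ has digit $d_j$ at position $j$.*
3. *If $\xi_1+\xi_2=\xi_3+\xi_4$ and each $\xi_i$ has digit $d_i$ at a common position, then $d_1+d_2=d_3+d_4$. In particular, digits are unique.*

*Proof.* (1) If $u$ is a power of $\varepsilon$, such a $z$ would have norm strictly between 0 and 1. Conversely, multiply $u$ by a power of $\varepsilon$ so that $1\le u/u'<\varepsilon^2$. Writing $u=p+q\varepsilon$, these inequalities give $q\ge0$ and $p\ge1$. So $u=1$ or $0\prec1\prec u$.

(2) Take $\lambda=\sum_{i<j}d_i\varepsilon^i$. Both conditions follow from $2/(\varepsilon-1)<1/100$.

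(3) Write each $\xi_i$ as $\lambda_i+d_i\varepsilon^j+\eta_i$, and divide the equation by the unit $\varepsilon^j$. We get $\lambda+d+\eta=0$ in $\mathcal O$, where $d=d_1+d_2-d_3-d_4$ and $|\lambda|,|\eta'|\le0.04$. Then $|\lambda'|\le4.04$, so $|\lambda\lambda'|<1$ and $\lambda=0$. Hence $|d|=|\eta'|<1$. For uniqueness, take $\xi_2=\xi_4=0$. ∎

Fix $K\ge1$. Represent each element of $\mathcal O$ by its two coordinates in the basis $1,\varepsilon$, and call it *in range* if they are bounded by $R=\lceil2\varepsilon^K\rceil$. Every element with both embeddings bounded by $\varepsilon^K$ is in range. Put
$$\mathrm{Pos}(u):\qquad 0<u'\le1\le u\le\varepsilon^{K-1}.$$
The sums in Lemma 14(2) and their partial sums are in range. So is any $u$ satisfying $\mathrm{Pos}(u)$, and any $z$ with $0\prec z\prec u$.

In the formulas below, all variables other than $a$ are restricted to be in range. For $a$ in range, each comparison tests the sign of an embedding of an element with coordinates $O(R)$. By Lemma 4 it is equivalent to an integer atom with coefficients $O(R^2)$. We may therefore take $K=\Theta(\log\Delta)$.

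**Theorem 3.** *For two alternations and fixed numbers of variables and atoms, $(\log\Delta)^{O(1)}$ programs of $O(1)$ steps always form a witness set, and so does one program of $O(\log\Delta)$ steps. There is a family of satisfiable formulas of this kind for which every witness program has $\Omega(\log\Delta)$ steps.*

*Proof.* The upper bounds are Lemmas 12 and 13. For the lower bound, let $x=(u,\lambda)$ and
$$\psi=(a\text{ in range})\ \wedge\ \mathrm{Pos}(u)\ \wedge\ D_1(a,u,\lambda)\ \wedge\ \forall z\,\neg(0\prec z\prec u).$$
By Lemma 14, a sum $a=\sum_{j<K}d_j\varepsilon^j$ with $d_j\in\{0,1,2\}$ has a witness exactly when some $d_j$ is 1.

Let $t$ be a witness program with $s$ steps. Theorem 2, applied to the inner quantifier, evaluates $\psi[a,t(a)]$ in $O(\log\log\Delta)$ further steps. The combined program outputs 1 if $a$ has a witness and 0 otherwise.

It outputs 0 on the $2^K$ sums with digits in $\{0,2\}$, and 1 on the midpoint of any two distinct such sums. By Lemma 2 these sums have distinct colors. Hence $s\ge K-O(\log\log\Delta)$. ∎

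**Theorem 4.** *There is a family of unsatisfiable formulas with three alternations, and fixed numbers of variables and atoms, for which every witness set of $N$ programs with $s$ steps satisfies $N2^s\ge\Delta^{\Omega(1)}$.*

*Proof.* Let $\psi[a,x]$ be true when $a$ is out of range. Otherwise let it be
$$\forall u,\lambda\ \exists z\ \bigwedge_{d=0}^{2}\Big(\mathrm{Pos}(u)\wedge D_d(a,u,\lambda)\ \Rightarrow\ 0\prec z\prec u\ \vee\ D_{d\bmod2}(x,u,z)\Big).$$
A witness always exists. Let $d_j$ be the digit of $a$ at position $j$, or 0 if there is none, and take $x=\sum_{j<K}(d_j\bmod2)\varepsilon^j$. Lemma 14(1) supplies $z$ when $u$ is not a power of $\varepsilon$, and parts (2) and (3) supply it when $u$ is one.

Now consider the $3^K$ inputs $a=\sum_{j<K}d_j\varepsilon^j$ with $d_j\in\{0,1,2\}$. Every witness at such an input has digit $d_j\bmod2$ at position $j$. Let $X$ be the set of these inputs in one class, with program $t$.

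Group the ordered pairs from $X$ by their digitwise sums, which lie in $\{0,\dots,4\}^K$. Within a group, $a_1+a_2$ is constant. By Lemma 2, so is $t(a_1)+t(a_2)$. By Lemma 14(3), the sum of the two output digits at each position is then constant too.

At a position with input sum 2, the digit pair $(1,1)$ has output sum 2, while $(0,2)$ and $(2,0)$ have output sum 0. A group therefore uses at most two of these three pairs at that position. So the input sums $0,1,2,3,4$ allow at most $1,2,2,2,1$ digit pairs respectively. Summing over all groups gives
$$|X|^2\le(1+2+2+2+1)^K=8^K.$$
The classes cover all $3^K$ inputs, so $N2^{s+2}\ge(9/8)^{K/2}=\Delta^{\Omega(1)}$. ∎

The remaining entries of the table in Section 1 follow from Lemmas 11–13, since dummy quantifiers preserve lower bounds.

## 6 Conclusion

In fixed dimension, better selection within the term language of [17] reduces the dependence on the coefficients to $\Delta^{n-1}$, and no further. For a fixed number of atoms, richer terms reduce the cost to one instance with $O(\log\log\Delta)$ steps. No selection function can bound both the instances and the steps independently of $\Delta$ once $n\ge2$. The saving in steps is lost at two alternations, and the saving in instances is lost at three.

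These bounds measure instances and terms. They do not measure the time of the ground solver, and we have not implemented the selection functions. Two questions remain open: the optimal constant in Theorem 2, and the cost of nested quantifiers when terms may reuse the Skolem constants of inner blocks.
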